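# Universal Identifiability and Overcomplete Source Separation for Hidden Langevin Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifiability theory for nonlinear latent dynamics largely assumes that the observations determine the latent state. We remove this assumption for stationary Langevin diffusions observed at integer times through a memoryless channel. The latent dimension, the real-analytic potential and the channel are all unknown, and the channel may emit a single noisy bit per step. Using multi-time moments of all orders, we show that a rank condition at one point makes a model the unique explanation of least dimension, up to a rigid motion. Two results follow. First, a generic potential is identified by *every* channel that is smooth and non-constant on some open set. Second, we settle overcomplete nonlinear independent component analysis for this class of sources. Every channel that smoothly senses all sources near one point separates them, if and only if no two sources are Gaussian with the same time constant. We also obtain Bayesian consistency from a single trajectory.

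## 1. Introduction

Latent dynamical models describe a time series through a hidden state and a sensor that reads it. They are central to representation learning, neuroscience and system identification. The fitted state has a meaning only if the model is identifiable, that is, if the law of the observations singles it out up to harmless symmetries.

Nonlinear independent component analysis (ICA) is not identifiable from independent samples [15], but temporal dependence restores identifiability [22, 14], even under additive noise of unknown law [11]. These results assume an injective mixing map. So do the characterization by symmetries of the dynamics in [1] and recent results for latent stochastic differential equations and state-space models [26, 24]. For piecewise affine maps, injectivity can be weakened to a local condition [18, 3], which still needs at least as many sensors as states.

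Much less is known when the sensor loses information. The closest result in representation learning, by Chen et al. [6], allows non-invertible mixing but assumes that the state is a deterministic function of finitely many observations. This typically fails when the state receives fresh noise in more directions than there are sensors. Takens' theorem [23] covers scalar sensors, for noise-free dynamics and a generic sensor. Deterministic flows that are observable through every non-constant sensor exist, but the known examples are very special [20]. In scenery reconstruction, a function is recovered from its values along a hidden walk whose law is known [19, 10]. To our knowledge, it has remained open whether unknown stochastic dynamics and an arbitrary lossy sensor can be identified together. This includes the question of whether temporal structure separates more sources than there are sensors.

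Our setting is motivated by the treatment of the Wiener model by Vakili, Mazo Jr. and Mohajerin Esfahani [25]. They learn a scalar output function of a hidden noisy state without inverting the function or estimating the state. Their estimator uses only the *dynamic basis statistics* (DBS): the means and two-time covariances of functions propagated through known linear dynamics. These resemble the lowest orders of the multi-time moments that we use to determine unknown nonlinear dynamics.

Several tools are borrowed. Equivalent hidden Markov models are classically compared through a linear intertwining map [16]. Inner products of gradients form the carré du champ of a diffusion [2], which Singer and Coifman used for nonlinear ICA [21]. Our rank condition is patterned on that of Hermann and Krener [12], and Lemma 4.1 is a standard Poisson reduction. The main new steps are an analytic continuation that separates the potential from the geometry of the sensor (Lemma 3.4) and a growth estimate for a Lie algebra (Lemma 5.2).

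**Contributions.**

- **A one-point criterion:** A rank condition at a single point identifies the dimension, the potential and the entire channel (Theorem 3.1). Under it, the posterior mean is consistent from one trajectory (Corollary 3.5).
- **Universal identifiability:** If one polynomial in the derivatives of the potential is not identically zero, then every sensor that is smooth and non-constant somewhere identifies the model (Theorem 4.2). Some condition on the potential is necessary (Example 1).
- **Overcomplete nonlinear ICA:** For independent sources with unknown nonparametric dynamics, we give the exact condition for separation by every channel that senses all of them (Theorem 5.1). Neither the sources nor the channel need be generic.

**Organization.** Section 2 states the model and the problem. Section 3 develops the criterion. Sections 4 and 5 verify it for generic potentials and for independent sources. Each of the last three sections has its own "Technical Proofs" subsection.

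**Notation.** Euclidean and $L^2(\mathbb R^d)$ inner products are written $\langle\cdot,\cdot\rangle$, and $\Gamma(g,h)=\langle\nabla g,\nabla h\rangle$. Smooth means $C^\infty$. A function is identified with the operator of multiplication by it, and $[A,B]=AB-BA$. A rigid motion is a map $z\mapsto Qz+b$ with $Q$ orthogonal. Objects of a second, competing model carry a tilde.

## 2. Problem description

Consider a hidden diffusion in $\mathbb R^d$ that is observed at integer times:
$$
\begin{aligned}
\mathrm dx_t&=-\nabla V(x_t)\,\mathrm dt+\sqrt2\,\mathrm dw_t, & x_0&\sim e^{-V(x)}\mathrm dx,\\
y_t&\sim K(x_t,\cdot), & t&=0,1,2,\dots
\end{aligned}\tag{1}
$$
Here $w$ is a standard Brownian motion, and the *potential* $V$ is real analytic on $\mathbb R^d$ with $\int e^{-V}=1$. The *channel* $K$ is any Markov kernel into a fixed standard Borel space. The outputs are conditionally independent given the hidden path. A *model* is a triple $(d,V,K)$.

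A *response* is a function $f(x)=\int\phi(y)K(x,\mathrm dy)$ with $\phi$ real, bounded and measurable. The channel is *active* if some response is smooth near some point and has a nonzero gradient there. It is *fully active* if the response and the point can be chosen so that all $d$ partial derivatives are nonzero. Nothing is assumed away from that point.

**Remark 2.1 (Modelling setting).**

(i) **Sensors.** Let $y_t=h(x_t)+v_t\in\mathbb R^m$, with i.i.d. noise of any law, and let $h$ be smooth near one point. The test function $\cos(\langle\omega,y\rangle+\alpha)$ has response $\operatorname{Re}\big(e^{\mathrm i\alpha}\varphi(\omega)e^{\mathrm i\langle\omega,h(x)\rangle}\big)$, where $\varphi$ is the characteristic function of the noise. Since $\varphi(\omega)\ne0$ for small $\omega$, the channel is active if the Jacobian of $h$ at that point is nonzero. It is fully active if the Jacobian has no zero column. The same holds for a single bit with success probability $h(x_t)$.

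(ii) **Sources.** Consider a stationary scalar diffusion on an interval, with analytic coefficients and noise coefficient $s>0$. If $\int\mathrm dz/s(z)$ diverges at both ends, the substitution $x=\sqrt2\int\mathrm dz/s(z)$ puts it in the form (1), and the channel absorbs the substitution. Quadratic potentials give the Gaussian autoregressions with coefficient in $(0,1)$.

Two models are *congruent* if $\tilde d=d$ and there is a rigid motion $\sigma$ with
$$
\tilde V=V\circ\sigma,\qquad \tilde K(z,\cdot)=K(\sigma(z),\cdot)\quad\text{for almost every }z.\tag{2}
$$
A model is *identifiable* if every model with the same output law and $\tilde d\le d$ is congruent to it. The bound on $\tilde d$ is needed because unobserved coordinates can always be appended. Two identifiable models with the same output law are congruent, so the dimension is determined as well. The competing channel is only required to be measurable.

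A lossy sensor need not reveal the realized state. Identifiability determines the joint law of states and outputs, and hence every posterior distribution of the state, up to $\sigma$.

**Problem 1 (Identification through a lossy sensor).** *Is a typical potential identified by every active channel? If the coordinates of the state are independent sources, when does every fully active channel determine them up to order, sign and shift?*

## 3. Solution Approach

Define
$$
\psi=e^{-V/2},\qquad q=\frac{\Delta\psi}{\psi}=\tfrac14|\nabla V|^2-\tfrac12\Delta V,\qquad H=-\Delta+q .
$$
We use the following standard facts about complete weighted manifolds of finite volume [9, Ch. 11]. The diffusion (1) does not explode. The operator $H$ is nonnegative and essentially self-adjoint on $C_c^\infty(\mathbb R^d)$, and the kernel of its closure is spanned by $\psi$. The transition semigroup of (1) is $\psi^{-1}e^{-sH}\psi$.

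**Definition 1 (Higher-order dynamic basis statistics).** For responses $f_0,\dots,f_k$ and gaps $s_1,\dots,s_k\ge0$, the DBS is
$$
m(f_0,\dots,f_k;s)=\big\langle\psi,\;f_0\,e^{-s_1H}f_1\cdots e^{-s_kH}f_k\,\psi\big\rangle.\tag{3}
$$

This is $\mathbb E\prod_jf_j(x_{t_j})$ for times with gaps $s_j$. The cases $k=0,1$ correspond to the statistics of [25]. For positive integer gaps, (3) equals the observable moment $\mathbb E\prod_j\phi_j(y_{t_j})$.

### 3.1. The rank condition

Quadratic variation suggests that the data contain information about $\Gamma(f,f)$ as well as about $f$. This alone does not suffice. For a linear or piecewise linear sensor, it locally produces no new function of the state. We show that a second operation is also available.

**Definition 2 (Rank condition).** For an open set $O$, let $\mathcal F(O)$ be the smallest set of functions on $O$ that contains every response smooth on $O$ and is closed under
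$$
(g,h)\mapsto\Gamma(g,h),\qquad g\mapsto\Gamma(q,g).
$$
The model satisfies the *rank condition* if, for some $O$ and some $x\in O$, the gradients at $x$ of the members of $\mathcal F(O)$ span $\mathbb R^d$.

**Theorem 3.1 (One-point criterion).** *Every model that satisfies the rank condition is identifiable.*

### 3.2. Matching two models

In the next three lemmas, two models of arbitrary dimensions have the same output law. The responses $f$ and $\tilde f$ come from the same test function.

**Lemma 3.2 (Intertwiner).** *There is a linear contraction $D:L^2(\mathbb R^d)\to L^2(\mathbb R^{\tilde d})$ such that, for all $s\geq 0$ and all responses,*
$$
De^{-sH}=e^{-s\tilde H}D,\qquad Df=\tilde fD,\qquad D^*\tilde\psi=\psi .
$$
*For $u\in C_c^\infty$, the function $Du$ is smooth and $DHu=\tilde HDu$. For each $z$, the map $u\mapsto(Du)(z)$ is a distribution.*

For a nonempty open set $O\subset\mathbb R^d$, put
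$$
\tilde O=\bigcup_{u\in C_c^\infty(O)}\{Du\ne0\}.
$$
This set is open. It is nonempty because $\langle Du,\tilde\psi\rangle=\langle u,\psi\rangle$.

A differential operator $P$ on $O$ is *matched* with a differential operator $\tilde P$ on $\tilde O$ if
$$
D(Pu)=\tilde P(Du)\quad\text{on }\tilde O,\qquad\text{for all }u\in C_c^\infty(O).
$$
Let $\mathcal A(O)$ be the set of smooth functions $g$ on $O$ that are matched with a smooth function $\tilde g$. The partner $\tilde g$ is unique. Matching is preserved by sums, products and restriction to smaller open sets, and $H$ is matched with $\tilde H$.

**Lemma 3.3 (Calculus of matched functions).**

(i) *Every response that is smooth on $O$ belongs to $\mathcal A(O)$.*

(ii) *If $g_1,\dots,g_r\in\mathcal A(O)$ and $\Phi\in C^\infty(\mathbb R^r)$, then $\Phi(g_1,\dots,g_r)\in\mathcal A(O)$.*

(iii) *If $g,h\in\mathcal A(O)$, then $\Gamma(g,h)\in\mathcal A(O)$, with partner $\Gamma(\tilde g,\tilde h)$.*

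Higher commutators of $H$ and $g$ mix derivatives of $q$ with the curvature of the level sets of $g$. Along a normal line, the curvature terms are rational and bounded at infinity, whereas $q$ has no real singularity. This difference separates the two.

**Lemma 3.4 (Separation of the potential).** *If $g\in\mathcal A(O)$ and $|\nabla g|=1$ on $O$, then $\Gamma(q,g)\in\mathcal A(O_1)$ for some nonempty open $O_1\subset O$.*

Doob's argument [7] turns Theorem 3.1 into a learning guarantee.

**Corollary 3.5 (Consistency from one trajectory).** *Let $\theta$ range over a Borel subset of a separable Hilbert space and index pairwise non-congruent models that satisfy the rank condition. Suppose the output law depends measurably on $\theta$. For every prior with a finite second moment,*
$$
\lim_{T\to\infty}\mathbb E\,\big\|\theta-\mathbb E[\theta\mid y_0,\dots,y_T]\big\|^2=0 .
$$

### 3.3. Technical Proofs

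*Proof of Lemma 3.2.* Fix all gaps in (3) except $s_j$. By the spectral theorem, $m=\int_{(0,1]}\lambda^{s_j}\mu(\mathrm d\lambda)$ for a finite signed measure $\mu$. The values at $s_j=1,2,\dots$ are the moments of $\lambda\,\mu(\mathrm d\lambda)$, so they determine $\mu$. Treating the gaps one at a time, we find that the two models have the same DBS for all real gaps $s_j\ge0$.

Let $\mathcal H_0$ be the closed span of the vectors $f_0e^{-s_1H}f_1\cdots e^{-s_kH}f_k\psi$. The inner product of two such vectors is a DBS with one gap equal to zero. Sending each vector to its counterpart in the second model therefore defines an isometry $D$ on $\mathcal H_0$. Set $D=0$ on $\mathcal H_0^\perp$.

The self-adjoint operators $f$ and $e^{-sH}$ preserve $\mathcal H_0$, hence also $\mathcal H_0^\perp$. This gives both intertwining relations. Since $\psi\in\mathcal H_0$ and $D\psi=\tilde\psi$, we have $D^*\tilde\psi=\psi$.

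The semigroup relation implies $\tilde H^kDu=DH^ku$ for $u\in C_c^\infty$ and all $k$. Interior elliptic estimates and Sobolev embedding show that $Du$ is smooth and that $|Du(z)|\le C_z\sum_{k\le\tilde d}\|H^ku\|$. ∎

*Proof of Lemma 3.3.* (i) Where $Du\ne0$, the function $\tilde f$ agrees almost everywhere with the smooth function $D(fu)/Du$. Thus $\tilde f$ has a smooth version on $\tilde O$. For this version, $D(fu)=\tilde fDu$ holds everywhere on $\tilde O$ by continuity.

(ii) Fix $z\in\tilde O$ and put $c_a=\tilde g_a(z)$. Taylor's formula gives $\Phi(g)-\Phi(c)=\sum_a(g_a-c_a)\Phi_a(g)$ with smooth $\Phi_a$. For every $v\in C_c^\infty(O)$ we have $D((g_a-c_a)v)(z)=0$. Hence $D(\Phi(g)u)(z)=\Phi(c)\,Du(z)$.

(iii) This follows from $[[H,g],h]=-2\Gamma(g,h)$ and the same identity in the second model. ∎

*Proof of Lemma 3.4.* Let $\nu=\nabla g$ and $W=\nabla^2g$. Let $O_1$ be the open set on which $W$ has maximal rank.

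**Step 1: a matched family of operators.** Differentiating $|\nu|^2=1$ gives $W\nu=0$. The local flow of $\nu$ is therefore $x\mapsto x+\tau\nu(x)$, with Jacobian determinant $J_\tau=\det(I+\tau W)$. The operators
$$
(U_\tau u)(x)=J_\tau(x)^{1/2}\,u(x+\tau\nu(x))
$$
form the local one-parameter group generated by $X=\nu\cdot\nabla+\frac12\Delta g=\frac12[g,H]$. Changing variables in the Laplacian gives $U_\tau H=P_\tau U_\tau$ for small $\tau$, where
$$
\begin{aligned}
P_\tau&=E_\tau+q(x+\tau\nu(x)),\\
E_\tau&=-(\nabla+b_\tau)\cdot(I+\tau W)^{-2}(\nabla-b_\tau),\qquad b_\tau=\frac{\nabla J_\tau}{2J_\tau}.
\end{aligned}\tag{4}
$$
Differentiation yields $\partial_\tau P_\tau=[X,P_\tau]$. So every $\tau$-derivative of $P_\tau$ at zero is an iterated commutator of $g$ and $H$.

By Lemma 3.3(iii), $|\nabla\tilde g|=1$, and the same construction applies in the second model. Consequently $\partial_\tau^kP_\tau|_{\tau=0}$ is matched with $\partial_\tau^k\tilde P_\tau|_{\tau=0}$ for every $k\geq0$.

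**Step 2: two holomorphic functions.** Fix $u\in C_c^\infty(O_1)$ and a point $z\in\tilde O_1$ near which $\tilde W$ has constant rank. Such points are dense in $\tilde O_1$. Using (4) as the definition of $E_\tau$ for complex $\tau$, set
$$
\begin{aligned}
\alpha(\tau)&=D(E_\tau u)(z)-(\tilde E_\tau Du)(z),\\
\beta(\tau)&=D\big(q(\cdot+\tau\nu)\,u\big)(z)-\tilde q(z+\tau\tilde\nu(z))\,Du(z).
\end{aligned}
$$
In both lines, the distribution $v\mapsto Dv(z)$ is applied to functions supported in $\operatorname{supp}u$. It therefore preserves holomorphic dependence on $\tau$.

The matrices $W$ and $\tilde W$ are real and symmetric. By constant rank and compactness, their nonzero eigenvalues are bounded and bounded away from zero, on $\operatorname{supp}u$ and near $z$ respectively. Hence, for some $0<\varepsilon<R$, the function $\alpha$ is holomorphic on
$$
\Omega=\mathbb C\setminus\{\tau\in\mathbb R:\ \varepsilon\le|\tau|\le R\}.
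$$
It is also bounded at infinity. To see this, let $\Pi(x)$ be the orthogonal projection onto $\ker W(x)$, which is smooth on $O_1$. The matrix $W_1=W+\Pi$ is invertible, and for small $s=1/\tau$,
$$
(I+\tau W)^{-1}=\Pi+s\,(sI+W_1)^{-1}(I-\Pi),\qquad b_\tau=\frac{\nabla\det(sI+W_1)}{2\det(sI+W_1)}.
$$
These expressions are smooth in $x$ and holomorphic at $s=0$. The same argument applies to $\tilde E_\tau$.

The functions $q$ and $\tilde q$ are real analytic on their entire spaces. So $\beta$ is holomorphic on a union $\Omega_1$ of discs, one centred at each real point.

**Step 3: Liouville's theorem.** By Step 1, every derivative of $\alpha+\beta$ vanishes at zero. The set $\Omega\cap\Omega_1$ is connected, so $\alpha=-\beta$ on it. Since $\Omega\cup\Omega_1=\mathbb C$, the functions $\alpha$ and $-\beta$ combine into a bounded entire function, which must be constant. The equation $\beta'(0)=0$ reads
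$$
D(\Gamma(q,g)u)(z)=\Gamma(\tilde q,\tilde g)(z)\,Du(z).
$$
It extends to every $z\in\tilde O_1$ by continuity. ∎

The remaining proofs use the following terminology. Let $g=(g_1,\dots,g_r)$ have independent gradients, and put $N_x=\operatorname{span}\{\nabla g_a(x)\}$. A smooth function $h$ is *basic* if $\nabla h(x)\in N_x$ everywhere. Equivalently, $h$ is locally a smooth function of $g$.

*Proof of Theorem 3.1.* Take a second model with the same output law and $\tilde d\le d$. Choose an open set $O_0$ on which the gradients of $\mathcal F(O_0)$ span $\mathbb R^d$ at every point.

**Step 1: the coordinates are matched.** Choose a nonempty open $O\subset O_0$ and $g_1,\dots,g_r\in\mathcal A(O)$ with independent gradients, with $r$ as large as possible. By maximality, every matched function on an open subset of $O$ is basic. This remains true as we shrink $O$.

By Lemma 3.3(iii), locally $\Gamma(g_a,g_b)=G^{ab}(g)$ for a smooth positive definite matrix $(G^{ab})$. Regard it as an inverse Riemannian metric near a point of $g(O)$. The signed Riemannian distances $\rho_a$ to the coordinate hyperplanes through that point form a smooth local chart, and $|\nabla(\rho_a\circ g)|=1$. Lemma 3.3(ii) lets us replace $g$ by $\rho\circ g$ on a smaller set.

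Applying Lemma 3.4 $r$ times and shrinking $O$ each time, we make every $\Gamma(q,g_a)$ matched, hence basic. By the chain rule, basic functions are now closed under both operations of Definition 2. They include the responses smooth on $O_0$, so they include $\mathcal F(O_0)$. Thus $r=d$. The inverse function theorem and Lemma 3.3(ii) give a ball $O$ with $x_1,\dots,x_d\in\mathcal A(O)$.

**Step 2: the local form of $D$.** Let $\sigma_i$ be the partner of $x_i$. Lemma 3.3(iii) gives $\Gamma(\sigma_i,\sigma_j)=\delta_{ij}$. Therefore $\tilde d=d$, and on each connected component $C$ of $\tilde O$, the map $\sigma=(\sigma_1,\dots,\sigma_d)$ is a rigid motion $\sigma_C$.

For $z\in\tilde O$, the nonzero distribution $u\mapsto Du(z)$ on $O$ is annihilated by each $x_i-\sigma_i(z)$. Hence $\sigma(z)\in O$ and
$$
Du(z)=a(z)\,u(\sigma(z)),
$$
with $a$ smooth and nowhere zero. The operator $\partial_i=\frac12[x_i,H]$ is matched with $\nabla\sigma_i\cdot\nabla$, which forces $a$ to equal a constant $a_C$ on $C$. The relation $DHu=\tilde HDu$ then gives $\tilde q=q\circ\sigma_C$ on $C$, and by analyticity on all of $\mathbb R^d$.

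It follows that the unitary operator $R_Cu=u\circ\sigma_C$ intertwines $H$ and $\tilde H$. It maps $\psi$ to a positive unit vector in $\ker\tilde H$, so $\tilde V=V\circ\sigma_C$.

By continuity of $Du$, the open set $C$ is relatively closed in the ball $\sigma_C^{-1}(O)$, so it equals that ball. The components are disjoint and all have the same positive probability under $e^{-\tilde V}$. There are thus finitely many, and
$$
Du=\sum_Ca_CR_Cu\qquad\text{for }u\in C_c^\infty(O).\tag{5}
$$

**Step 3: the global form of $D$.** Both sides of (5) intertwine the semigroups, so (5) holds on all vectors $e^{-sH}u$ with $s\ge0$ and $u\in C_c^\infty(O)$. We claim that these vectors span a dense subspace.

Let $v$ be orthogonal to all of them. Since $e^{-s\sqrt H}$ is an average of the operators $e^{-tH}$, the function $F(s,\cdot)=e^{-s\sqrt H}v$ vanishes on $(0,\infty)\times O$. It solves $\partial_s^2F+\Delta F-qF=0$. Solutions of elliptic equations with analytic coefficients are analytic [13, §8.6], so $F=0$. Letting $s\to0$ gives $v=0$.

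Thus (5) holds on all of $L^2$. The relation $Df=\tilde fD$ becomes
$$
\sum_Ca_C\,(f\circ\sigma_C-\tilde f)\;u\circ\sigma_C=0\quad\text{almost everywhere, for every }u\in L^2 .
$$
The motions $\sigma_C$ are distinct, so the points $\sigma_C(z)$ are distinct for almost every $z$. Letting $u$ range over indicators of rational balls, we obtain $\tilde f=f\circ\sigma_C$ almost everywhere, for every $C$ and every response. A countable measure-determining family of test functions gives (2). ∎

*Proof of Corollary 3.5.* As $s\to\infty$, the operator $e^{-sH}$ converges strongly to the projection onto $\psi$. By (3), the output process is mixing, hence ergodic. The empirical frequencies of a countable determining family of cylinder sets therefore converge almost surely to their probabilities $\iota(\theta)\in[0,1]^{\mathbb N}$.

The Borel map $\iota$ is injective by Theorem 3.1. An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse [17, §15.A]. So $\theta$ is almost surely a measurable function of the output sequence, and $L^2$ martingale convergence completes the proof. ∎

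## 4. Generic Potentials

The rank condition involves both the potential and the sensor. To treat all sensors at once, we show that its failure imposes equations on the potential alone.

### 4.1. Hidden directions

For functions of $(x,p)\in\mathbb R^d\times\mathbb R^d$, use the Poisson bracket
$$
\{A,B\}=\langle\nabla_pA,\nabla_xB\rangle-\langle\nabla_xA,\nabla_pB\rangle.
$$
Let $\mathfrak g$ be the real Lie algebra generated by $A_0=|p|^2$ and $A_1=\langle\nabla q(x),p\rangle$.

**Lemma 4.1 (Hidden directions).** *Suppose the rank condition fails. Let $f$ be a response that is smooth, with nonzero gradient, on a nonempty open set $O_0$. Then there are a nonempty open $O\subset O_0$ and functions $g_1,\dots,g_r$ on $O$ with independent gradients, $1\le r<d$, such that:*

(i) *The response $f$ is basic, and basic functions are closed under $\Gamma$.*

(ii) *Let $x\in O$, $v\perp N_x$, and $h=\sum_a\eta_ag_a$ with $\eta\in\mathbb R^r$. Then $p=\nabla h(x)$ and $w=\nabla^2h(x)v$ satisfy*
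$$
\langle\nabla_xA(x,p),v\rangle+\langle\nabla_pA(x,p),w\rangle=0\qquad\text{for all }A\in\mathfrak g.\tag{6}
$$

### 4.2. Universal identifiability

Write $\mathrm jV(x)$ for the list of partial derivatives of $V$ at $x$ of orders $1,\dots,3d+1$.

**Theorem 4.2 (Every sensor identifies a generic potential).** *For every $d$ there is a nonzero polynomial $\mathsf P_d$ such that:*

(i) *If $\mathsf P_d(\mathrm jV(x))\ne0$ for at least one $x$, then $(d,V,K)$ satisfies the rank condition, and is identifiable, for every active channel $K$.*

(ii) *For any potential $V_0$, the hypothesis of (i) holds for*
$$
V_c(x)=V_0(x)+\operatorname{Re}\sum_{n\in\{0,\dots,3d+1\}^d}c_n\,e^{\mathrm i\langle n,x\rangle}+\text{(normalizing constant)}
$$
*for all complex coefficient vectors $c$ outside a closed Lebesgue-null set.*

The exceptional set does not depend on the channel. The sensor may be chosen adversarially after the potential, and it may be constant outside an arbitrarily small ball.

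For an injective sensor and known dynamics, the only ambiguities are symmetries of the dynamics [1]. The next example shows that this principle fails for lossy sensors, so Theorem 4.2 cannot extend to all potentials. It uses a Clifford system, as in the construction of isoparametric hypersurfaces [8].

**Example 1 (Equal laws without congruence).** Let $d=8$ and $V=|x|^2/2+\text{const}$. Put $S_1=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, $S_3=\operatorname{diag}(1,-1)$ and $S_2=S_1S_3$. Let $M_0,\dots,M_4$ be
$$
S_3\otimes I\otimes I,\quad S_1\otimes I\otimes I,\quad S_2\otimes S_2\otimes I,\quad S_2\otimes S_1\otimes S_2,\quad S_2\otimes S_3\otimes S_2 .
$$
The noiseless sensor $h=(h_0,\dots,h_4)$ with $h_a(x)=\langle M_ax,x\rangle$ is fully active. Replacing $h_4$ by $-h_4$ gives a non-congruent model with the same output law.

### 4.3. Technical Proofs

*Proof of Lemma 4.1.* Let $r$ be the largest rank attained by the gradients of $\mathcal F(O_0)$, so that $1\le r<d$. Choose $g_1,\dots,g_r\in\mathcal F(O_0)$ with independent gradients on an open set $O$. Every member of $\mathcal F(O_0)$ is basic on $O$, including $f$, $\Gamma(g_a,g_b)$ and $\Gamma(q,g_a)$. The chain rule gives (i).

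Say that $A$ *descends* if $x\mapsto A\big(x,\sum_a\eta_a\nabla g_a(x)\big)$ is basic for every $\eta$. Both generators of $\mathfrak g$ descend. To treat brackets, complete $g$ to local coordinates $(g,s)$ and write $p=\sum_a\eta_a\nabla g_a+\sum_b\zeta_b\nabla s_b$. The coordinates $(g,s,\eta,\zeta)$ are canonical, and $A$ descends exactly when $\partial_sA=0$ on $\{\zeta=0\}$. If $A$ and $B$ descend, then on that set
$$
\{A,B\}=\langle\partial_\eta A,\partial_gB\rangle-\langle\partial_gA,\partial_\eta B\rangle,
$$
which does not depend on $s$. So every $A\in\mathfrak g$ descends. Differentiating the basic function $A(x,\nabla h(x))$ in the direction $v$ gives (6). ∎

*Proof of Theorem 4.2.* For $d=1$, every active channel satisfies the rank condition, and we take $\mathsf P_1=1$. Let $d\ge2$.

Write $T_k=\nabla^kq(x)$ for the symmetric tensor of $k$th derivatives. Since $\{A_0,B\}=2\langle p,\nabla_xB\rangle$, the algebra $\mathfrak g$ contains $T_k[p,\dots,p]$ for every $k\ge1$. For these functions, (6) includes the equations
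$$
T_{k+1}[p,\dots,p,v]+k\,T_k[p,\dots,p,w]=0,\qquad k=1,\dots,3d-2.\tag{7}
$$

Let $\mathbb J$ be the vector space of all tuples $(T_1,\dots,T_{3d-1})$ of symmetric tensors. The triples $(p,v,w)$ with $p,v$ orthonormal and $w\in\mathbb R^d$ form an algebraic manifold of dimension $3d-3$. For each triple, (7) consists of $3d-2$ independent linear equations on $\mathbb J$. Indeed, the system is triangular and $T\mapsto T[p,\dots,p,v]$ is a nonzero functional.

The tuples for which (7) has such a solution therefore form a semialgebraic set of dimension at most $\dim\mathbb J-1$. A set of this kind lies in the zero set of a nonzero polynomial $\mathsf P$ [5, §2.8].

The tuple $(T_1,\dots,T_{3d-1})$ is a polynomial function of $\mathrm jV(x)$, and this function is onto $\mathbb J$. To verify this, let $V_{[k]}$ be the homogeneous Taylor term of degree $k$. The degree-$k$ term of $q$ is $-\frac12\Delta V_{[k+2]}$ plus an expression in $V_{[1]},\dots,V_{[k+1]}$. The Laplacian maps homogeneous polynomials of degree $k+2$ onto those of degree $k$, so we can solve degree by degree. Composing $\mathsf P$ with this surjection defines a nonzero polynomial $\mathsf P_d$.

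(i) The analytic function $x\mapsto\mathsf P_d(\mathrm jV(x))$ is nonzero on a dense set. If the rank condition failed for an active channel, Lemma 4.1 would provide a solution of (7) at every point of some open set, a contradiction. Theorem 3.1 then gives identifiability.

(ii) The perturbation is bounded and analytic, so $V_c$ is a potential. The matrix $(n^\gamma)$, indexed by $n,\gamma\in\{0,\dots,3d+1\}^d$, is a tensor power of an invertible Vandermonde matrix. Hence the real-affine map $c\mapsto\mathrm jV_c(0)$ is onto. Thus $\mathsf P_d(\mathrm jV_c(0))$ is a nonzero polynomial in the real and imaginary parts of $c$. ∎

*Proof of Example 1.* The $M_a$ are symmetric, traceless, pairwise anticommuting involutions, and $M_0M_1M_2M_3M_4=-I$. With $\rho=|x|^2$ and the generator $L=\Delta-x\cdot\nabla$, we have
$$
\begin{gathered}
\Gamma(h_a,h_b)=4\delta_{ab}\rho,\qquad\Gamma(\rho,h_a)=4h_a,\qquad\Gamma(\rho,\rho)=4\rho,\\
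Lh_a=-2h_a,\qquad L\rho=16-2\rho .
\end{gathered}
$$
These rules determine the action of $L$ on polynomials in $(\rho,h)$, and that action does not raise the degree. The rules are unchanged under $h_4\mapsto-h_4$. So the two output processes, started from $x=0$, have the same joint moments. Sending the starting time to $-\infty$ gives the same conclusion in stationarity. Quadratic forms of Gaussian vectors have exponential tails, so the laws agree.

A congruence would preserve $V$ and hence be an orthogonal matrix. Conjugation by it would fix $M_0,\dots,M_3$ and negate $M_4$. It would then negate their product $-I$, which is impossible. ∎

## 5. Independent Sources

We now take $V(x)=\sum_{i=1}^dV_i(x_i)$, so that the coordinates are independent sources. For $d\geq2$, Theorem 4.2 never applies to such a potential, because a sensor can ignore one source. We therefore consider fully active channels.

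### 5.1. The exact separation condition

Two sources are *Gaussian twins* if their potentials are quadratic with the same leading coefficient. Equivalently, they are Gaussian autoregressions with the same coefficient.

**Theorem 5.1 (Overcomplete nonlinear ICA).** *For $V=\sum_iV_i(x_i)$, the following are equivalent.*

(a) *No two sources are Gaussian twins.*

(b) *For every fully active channel $K$, every model with independent sources, the same output law and $\tilde d\le d$ has $\tilde d=d$ and satisfies (2) with $\sigma$ a signed permutation followed by a shift.*

*Under (a), the model also satisfies the rank condition for every fully active channel.*

Twins already obstruct the separation of invertible linear mixtures; compare the distinct-spectra condition of [4]. The theorem shows that nonlinear mixing, unknown noise and a shortage of sensors create no further obstruction.

**Example 2 (Wiener model with a Fourier basis).** Let $y_t=h(x_t)+v_t$ with $h(x)=\sum_n\theta_n\cos\langle\omega_n,x\rangle$, the scalar output function of [25]. If $h$ depends on every coordinate, then analyticity and Remark 2.1 make the channel fully active. In the absence of twins, the output law determines the number of sources, their dynamics and the channel, with no knowledge of the frequencies or of the noise law. This covers, for instance, any number of identically distributed double-well sources.

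### 5.2. Growth of the bracket algebra

A hidden direction forces the bracket algebra of a source to be small. The next lemma will show that this happens only for Gaussian sources.

For a real-analytic $u:\mathbb R\to\mathbb R$, consider the Lie algebra generated by $p^2$ and $u(x)p$ on $\mathbb R^2$. It is graded by the degree in $p$, because
$$
\{a\,p^m,b\,p^n\}=(m\,ab'-n\,a'b)\,p^{m+n-1}.\tag{8}
$$
Let $\mathfrak g_m(u)$ be the space of functions $a$ for which $a(x)p^m$ belongs to this algebra.

**Lemma 5.2 (Unbounded growth).** *If $u$ is not affine, then $\sup_m\dim\mathfrak g_m(u)=\infty$.*

### 5.3. Technical Proofs

*Proof of Lemma 5.2.* Put $c=u'$. By (8), the space $\mathfrak g_2(u)$ contains $1$, $c$ and $e=uc'-2c^2$.

**Step 1: some non-constant $b\in\mathfrak g_2(u)$ has a critical point.** If $c'$ vanishes somewhere, take $b=c$. If $1,c,e$ are linearly independent, take a nontrivial combination of $c$ and $e$ whose derivative vanishes at the origin. In the remaining case, $c'$ has no zero and
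$$
uc'=R(c),\qquad R(c)=2c^2+\kappa_1c+\kappa_0,
$$
for some constants $\kappa_0,\kappa_1$. We show that this is impossible. Replacing $u(x)$ by $-u(-x)$ preserves the equation, so we may assume $c'>0$.

Suppose $c$ is unbounded at one end of the line. Then $u\to+\infty$ at that end, and eventually
$$
(u^{-1/2})''=\tfrac14u^{-5/2}\big(3c^2-2R(c)\big)<0 .
$$
A positive concave function on a half-line cannot tend to zero at infinity. Hence $c$ has finite limits $c_-<c_+$, and $|u(x)|\le C(1+|x|)$.

Since $c'$ is integrable and $|c'|\ge|R(c)|/(C(1+|x|))$, we must have $R(c_\pm)=0$. Thus $uc'=2(c-c_-)(c-c_+)<0$. So $u$ is negative and strictly convex on all of $\mathbb R$, a contradiction.

**Step 2: many orders of vanishing.** After translating $x$, subtracting a constant from $b$ and rescaling $b$, we have $b=x^k+O(x^{k+1})$ with $k\ge2$. Call $(j,n)$ *attained* if some member of $\mathfrak g_n(u)$ vanishes at $0$ to order exactly $j$. The pair $(0,2)$ is attained. By (8), brackets with $p^2$ and $bp^2$ give two moves between attained pairs:
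$$
(j,n)\to(j-1,\,n+1)\ \text{ if }j\ge1,\qquad(j,n)\to(j+k-1,\,n+1)\ \text{ if }2j\ne kn .
$$
The second move, followed by $k-1$ uses of the first, takes $(0,n)$ to $(0,n+k)$. So $(0,2+k\ell)$ is attained for every $\ell\ge0$.

Fix an integer $L\geq1$ and put $m=2+3kL$. For $0\le\ell\le L$, start from $(0,m-k\ell)$ and apply the second move $k\ell$ times. Each application is allowed, because throughout $j\le kL(k-1)$ and $n>2kL$, so $2j<kn$. We reach $(k\ell(k-1),m)$. Functions with different orders of vanishing are linearly independent, so $\dim\mathfrak g_m(u)\ge L+1$. ∎

*Proof of Theorem 5.1.* We have $q=\sum_iq_i(x_i)$, where $q_i=\psi_i''/\psi_i$ and $\psi_i=e^{-V_i/2}\in L^2(\mathbb R)$.

**Step 1: $q_i''$ is constant only for Gaussian sources.** Suppose $q_i$ is a polynomial of degree at most two. It cannot tend to $-\infty$ at either end, since testing $-\partial^2+q_i\ge0$ on translates of a bump function would give a contradiction. It cannot be constant, since $\psi_i''=\kappa\psi_i$ has no nonzero solution in $L^2(\mathbb R)$.

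So $-\partial^2+q_i$ is a harmonic oscillator, and its positive eigenfunction $\psi_i$ is Gaussian. In that case $V_i''>0$ is constant and $q_i''=(V_i'')^2/2$. Let $G$ be the set of Gaussian sources. Under (a), the constants $c_i=q_i''$, $i\in G$, are distinct.

Assume (a), and suppose that the rank condition fails for a fully active channel. Apply Lemma 4.1 to a response $f$ and an open set on which all partial derivatives of $f$ are nonzero. We obtain $O$ and the subspaces $N_x\ni\nabla f(x)$.

**Step 2: hidden directions involve only Gaussian sources.** Suppose a standard basis vector, say $e_1$, lies outside $N_x$ at some point of $O$. The same then holds nearby. Fix $x_2,\dots,x_d$ and let $x_1$ range over a small interval.

Brackets act on each coordinate separately. So every iterated bracket of $A_0$ and $A_1$ has the form $\sum_ia_i(x_i)p_i^m$, and (6) becomes
$$
\sum_i\big(a_i'(x_i)\,p_i^m\,v_i+m\,a_i(x_i)\,p_i^{m-1}w_i\big)=0.\tag{9}
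$$
Let $\mathfrak G_m$ be the span of the tuples $(a_1,\dots,a_d)$ that arise in degree $m$. Projection to the first entry maps $\mathfrak G_m$ onto $\mathfrak g_m(q_1')$.

The tuples with $a_i(x_i)=a_i'(x_i)=0$ for all $i\ge2$ form a subspace of codimension at most $2(d-1)$. For each $x_1$, take $p=\nabla f(x)$ and $v\perp N_x$ with $v_1\ne0$. On that subspace, (9) is a nontrivial linear relation between $a_1'(x_1)$ and $a_1(x_1)$. Any two of the corresponding functions $a_1$ therefore have zero Wronskian on an interval. Being analytic, they are linearly dependent.

Hence $\dim\mathfrak g_m(q_1')\le2d-1$ for every $m$. By Lemma 5.2, $q_1'$ is affine, and Step 1 gives $1\in G$. We conclude that $e_i\in N_x$ for all $i\notin G$ and all $x\in O$.

**Step 3: there is no hidden direction.** Fix $x\in O$ and $v\perp N_x$. Take $p=\nabla h(x)\in N_x$ with all coordinates nonzero, where $h$ and $w$ are as in Lemma 4.1(ii). Such vectors $p$ are dense in $N_x$, because $\nabla f(x)$ is one of them.

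For $i\notin G$, the function $x_i$ is basic, and so is $\partial_ih=\Gamma(x_i,h)$. Thus $v_i=w_i=0$. For $i\in G$, bracketing $A_0$ with $A_1$ a total of $k$ times gives the coefficient $a_i=(-2c_i)^k$ in degree two. Then (9) yields
$$
\sum_{i\in G}(-2c_i)^k\,p_iw_i=0\qquad\text{for all }k\ge0 .
$$
The $c_i$ are distinct, so $w=0$. Equation (6) for $A_1$ now says $\langle\nabla^2q(x)v,p\rangle=0$. By density of the vectors $p$, we get $\nabla^2q(x)v\perp N_x$.

So $N_x^\perp$ is a nonzero subspace of $\operatorname{span}\{e_i:i\in G\}$ that is invariant under a diagonal matrix with distinct entries. It must contain some $e_i$. This contradicts $\partial_if(x)\ne0$, and the rank condition follows.

**Step 4: (a) implies (b).** Theorem 3.1 gives $\tilde d=d$ and $\sigma(z)=Qz+b$ satisfying (2). Then $\nabla^2\tilde V(z)=Q^{\mathsf T}\nabla^2V(\sigma(z))\,Q$, and both Hessians are diagonal. By (a), none of the analytic functions $V_i''(x_i)-V_j''(x_j)$, $i\ne j$, vanishes identically. At some point, therefore, $\nabla^2V$ has distinct diagonal entries. This forces $Q$ to be a signed permutation.

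**Step 5: (b) implies (a).** Suppose sources $1$ and $2$ are twins. Rotation by $\pi/6$ about their means preserves $V$ and hence the law of the hidden process. Composing the fully active sensor $h(x)=\sum_ix_i$ with this rotation preserves the output law. The new linear sensor has two coefficients of absolute values $(\sqrt3\pm1)/2$. No signed permutation and shift produces it from $h$, so (b) fails. ∎

**Scope of the results.** The proofs use reversibility to construct the intertwiner. They use flat geometry and analyticity to separate the potential from the sensor. They also need one smooth non-constant patch of the channel, so a noiseless hard quantizer is not covered, although a probit or logistic bit is. The results establish identifiability and Bayesian consistency. They do not provide convergence rates or an efficient algorithm.
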